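# The job rotation problem beyond the essential terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an $n\times n$ matrix over $\mathbb R\cup\{-\infty\}$, the job rotation problem (JRP) asks for a $k\times k$ principal submatrix with the largest optimal assignment value. These values are the coefficients of the characteristic maxpolynomial. We solve JRP for every $k$ whose term attains the maximum at some point once a suitable residue class of terms has been deleted. The number of operations is polynomial in $n$, whatever the entries. The method is randomized in general and deterministic for symmetric matrices, where it covers at least one of any two consecutive values of $k$ up to the largest feasible one. For symmetric matrices we also prove that the feasible $k$ of each parity form a progression with difference 2. We obtain deterministic polynomial solutions for all $k$ for symmetric $\{0,-\infty\}$ matrices and for Hankel matrices with a convex diagonal. JRP for all $k$ and arbitrary real entries is not settled here, even for symmetric matrices.

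Keywords: principal submatrix, assignment problem, job rotation problem, characteristic maxpolynomial, exact matching.

AMS-classification: 15A15, 15A80, 90C27

## 1 Introduction

In the assignment problem each of $n$ workers receives one of $n$ jobs, and the total benefit is to be maximised. In the *job rotation problem* the workers already hold jobs, and exactly $k$ of them are to be chosen to permute their jobs among themselves.

Let $\overline{\mathbb R}=\mathbb R\cup\{-\infty\}$, $N=\{1,\dots,n\}$ and $A=(a_{ij})\in\overline{\mathbb R}^{n\times n}$. A *rotation* is a permutation $\sigma$ of a set $S\subseteq N$ with all $a_{i,\sigma(i)}$ finite. Its *size* is $|S|$ and its *weight* is $\sum_{i\in S}a_{i,\sigma(i)}$. Let $d_k$ be the greatest weight of a rotation of size $k$. Thus $d_0=0$, and $d_k=-\infty$ if there is no such rotation. The largest $k$ with $d_k$ finite is $k_{max}$. The task JRP$(A,k)$ is to find $d_k$ and a rotation attaining it. JRP$(A)$ is this task for all $k$.

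Butkovič and Lewis [7] solved JRP for symmetric $\{0,-\infty\}$ matrices when $k$ is even, and for odd $k$ under additional hypotheses. They also reduced JRP$(A)$ to the diagonal blocks of the Frobenius normal form of $A$. We remove the additional hypotheses and extend the even case to real weights. We also develop the block method into one that applies to irreducible matrices.

Let $I\subseteq\{0,\dots,n\}$. An index $k\in I$ is *active in $I$* if $d_k$ is finite and, for some $x\in\mathbb R$,
$$d_k-kx\ \ge\ d_l-lx\qquad\text{for all } l\in I .$$
In other words, $(k,d_k)$ lies on the upper concave envelope of the points $(l,d_l)$, $l\in I$. If $I=\{0,\dots,n\}$ we simply call $k$ *active*. For $2\le p\le n+1$ and $0\le r<p$ put
$$I(p,r)=\{k;\ 0\le k\le n,\ k\not\equiv r \pmod p\}.$$
We call $k$ *accessible* if it is active in some $I(p,r)$. Taking $p=2$ shows that $k$ is accessible whenever it is active among the indices of its own parity.

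**Theorem 1.** Let $A\in\overline{\mathbb R}^{n\times n}$.

1. With probability at least $1-2^{-n}$, a randomized polynomial algorithm lists all accessible $k$ and solves JRP$(A,k)$ for each of them.
2. If $A$ is symmetric, this can be done by a deterministic polynomial algorithm. Moreover, for $0\le k<k_{max}$ at least one of $k$, $k+1$ is accessible.
3. Let $A$ be symmetric. Suppose that its entries lie in $\{0,-\infty\}$, or that the graph with edge set $\{ij;\ 2a_{ij}>a_{ii}+a_{jj}\}$ is bipartite. Then every $k$ with finite $d_k$ is accessible, so JRP$(A)$ has a deterministic polynomial algorithm.

Here "polynomial" means that the number of arithmetic operations and comparisons is bounded by a polynomial in $n$ alone. For rational input all numbers that occur have polynomial length. Example 12 shows that a symmetric matrix may have a feasible index that is not accessible, and for such indices we give no algorithm.

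Section 2 reviews earlier work and the tools we need. Section 3 treats symmetric matrices over $\{0,-\infty\}$. Section 4 treats real weights and completes the proof of Theorem 1.

## 2 An overview of earlier results

The characteristic maxpolynomial of $A$ [8] is, in conventional notation,
$$\chi_A(x)=\max_{0\le k\le n}\big(d_k+(n-k)x\big).$$
Our $d_k$ is the coefficient denoted by $\delta_{n-k}$ in [7]. A term is *essential* if it is the only maximal term for some $x$. Such terms correspond to the vertices of the concave envelope. They can be found in polynomial time, as shown by Burkard and Butkovič [5]; a faster method is due to Gassner and Klinz [12].

The other terms are connected with the *exact matching problem*, which asks for a perfect matching with a prescribed number of marked edges.

**Theorem 2.** [15] There is a randomized polynomial algorithm for exact matching. It never returns an incorrect matching, and it finds a solution with probability at least $1/2$ if one exists.

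Parallel edges may be allowed, since an edge can be replaced by a path of length three. Theorem 2 yields a randomized polynomial algorithm for JRP with polynomially bounded integer entries, see [6]. Combined with assignment duality, it also gives the active terms for arbitrary entries. Theorem 1 reaches terms that lie arbitrarily far below the concave envelope, with no bound on the entries.

A recent preprint of Du [9] claims a deterministic $O(n^6)$ algorithm for bipartite exact matching. Goel [13] obtains deterministic time $2^{n^{o(1)}}$ for general graphs. We use neither result. The former would remove the randomness from Theorem 1(1). It would also imply polynomial solvability of the $\{0,-\infty\}$ case, though not the description or the $O(n^3)$ bound in Corollary 6. Inequalities between the coefficients of $\chi_A$ for symmetric $A$ have recently been studied by Kiani and Tavakolipour [14].

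We shall work with weighted bipartite multigraphs on $n$ *rows* and $n$ *columns*, with at most two edges between any row and column. Every edge $e$ is either *moving*, $m(e)=1$, or *idle*, $m(e)=0$. The *size* of a matching is its number of moving edges.

The multigraph $B_x(A)$ has a moving edge $(i,j)$ of weight $a_{ij}-x$ for each finite $a_{ij}$, and an idle edge $(i,i)$ of weight 0 for each $i$. Rotations of size $k$ and weight $w$ correspond to its perfect matchings of size $k$ and weight $w-kx$.

Let $M$ be a perfect matching of maximum weight in any multigraph of this kind. Let $e_i\in M$ join row $i$ to column $\mu(i)$. The Hungarian method gives $M$ together with reduced costs $c(e)\ge0$ vanishing on $M$, in $O(n^3)$ time [1]. Define a digraph $D$ on $N$ as follows. An edge $e\notin M$ from row $i$ to column $\mu(i')$ gives an arc from $i$ to $i'$, with *cost* $c(e)$ and *label* $\ell(e)=m(e)-m(e_i)$. Costs and labels of walks are the sums over their arcs.

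A *packing* is a possibly empty set of node disjoint cycles; loops count as cycles. Taking symmetric differences with $M$ gives a bijection between perfect matchings $M'$ and packings $Q$ in $D$, under which
$$\text{weight}(M')=\text{weight}(M)-c(Q),\qquad \text{size}(M')=\text{size}(M)+\ell(Q). \tag{1}$$

For a fixed modulus $p$, let $\text{dist}_b(u,v)$ be the least cost of a walk from $u$ to $v$ with label $\equiv b\pmod p$. All these numbers are found in $O(p^3n^3)$ time by computing shortest paths on $N\times\mathbb Z_p$. The next lemma is known in substance; for $p=2$ see [2] and [11].

**Lemma 3.** In $O(p^3n^3)$ time one can find a heaviest perfect matching of size $\not\equiv r\pmod p$, or decide that there is none.

*Proof.* If there is no perfect matching, or if $\text{size}(M)\not\equiv r$, we are done. Otherwise, by (1), we need a cheapest packing with label $\not\equiv0$. Costs are nonnegative, so a single cycle suffices. Find a cheapest closed walk with label $\not\equiv0$ and decompose it into cycles. One of these has label $\not\equiv0$ and no greater cost. □

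## 3 JRP for all symmetric matrices over $\{0,-\infty\}$

Let $G$ be an undirected graph on a set $V$, with loops allowed. A *cover* of $S\subseteq V$ is a permutation $\sigma$ of $S$ such that $i\sigma(i)$ is an edge for every $i\in S$. If $S$ has a cover, it is *coverable*. For $Z\subseteq V$ let
$$F(G,Z)=\{|S|;\ Z\subseteq S\subseteq V,\ S\text{ coverable}\}.$$
The set $Z$ of compulsory nodes will be needed in Section 4.

The index sets of the nonsingular principal submatrices of a symmetric matrix satisfy an exchange property in which one or two indices change at a time [3]. For the resulting restrictions on their sizes, see [4]. We show that for coverable sets of equal parity it is always possible to change exactly two nodes. The symbol $\triangle$ denotes symmetric difference.

**Theorem 4.** Let $S\ne S'$ be coverable and let $T=S\triangle S'$. At least one of the following holds.

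1. $S\triangle\{u,v\}$ is coverable for some distinct $u,v\in T$.
2. $|T|$ is odd and $S\triangle\{v\}$ is coverable for every $v\in T$.

*Proof.* Let $Y$ be the symmetric matrix with an independent indeterminate $y_e$ for each edge $e$ of $G$ and zeros elsewhere. Write $P_X=\det Y[X]$ for its principal minors, with $P_\emptyset=1$.

A cover of $X$ contributes a monomial to $P_X$. The exponent is 2 on the edges of its 2-cycles, and 1 on its loops and on the edges of its longer cycles. The monomial determines the cycles up to orientation, and hence the sign. So no cancellation occurs, and $P_X\neq0$ exactly when $X$ is coverable.

Partition $Y$ so that its first diagonal block is $\alpha=Y[S]$, and form its principal pivot transform:
$$Y=\begin{pmatrix}\alpha&\beta\\ \beta^T&\gamma\end{pmatrix},\qquad 
W=(w_{uv})=\begin{pmatrix}\alpha^{-1}&-\alpha^{-1}\beta\\ \beta^T\alpha^{-1}&\gamma-\beta^T\alpha^{-1}\beta\end{pmatrix}.$$
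Tucker's formula, see [17], states that $\det W[X]=P_{S\triangle X}/P_S$ for all $X\subseteq V$. In particular $W[T]$ is nonsingular. Note also that $w_{vu}=\pm w_{uv}$.

Suppose that statement 1 fails. Then all $2\times2$ principal minors of $W[T]$ vanish, and so
$$w_{uv}^2=\pm w_{uu}w_{vv}\qquad (u,v\in T). \tag{2}$$
If $w_{vv}=0$ for some $v\in T$, then by (2) the matrix $W[T]$ has a zero row, which is impossible. Hence $S\triangle\{v\}$ is coverable for every $v\in T$. It remains to show that $|T|$ is odd.

Assume that $|T|$ is even, and put $\omega=\prod_{v\in T}w_{vv}$. By (2), the square of each term in the expansion of $\det W[T]$ is $\pm\omega^2$. We are working in a field of rational functions over $\mathbb Q$, so each term is $\pm\omega$. Thus $\det W[T]$ is a nonzero integer multiple of $\omega$. Splitting $T$ into pairs and using (2) again, we see that $\omega$ is a square up to sign. Therefore
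$$P_SP_{S'}=P_S^2\det W[T]$$
is a nonzero constant times the square of a rational function.

Fix a lexicographic order of monomials. Leading monomials are multiplicative, so the exponent vectors of the leading monomials of $P_S$ and $P_{S'}$ agree modulo 2. Hence $S$ and $S'$ have covers with the same loops and the same undirected cycles of length at least 3. Let $X$ be the set of nodes on these loops and cycles.

The 2-cycles of the two covers form perfect matchings of $G[S\setminus X]$ and $G[S'\setminus X]$. Since $S\ne S'$, the symmetric difference of these matchings has a component that is a path, with distinct ends $u,v\in T$. Switching the first matching along this path gives a cover of $S\triangle\{u,v\}$, a contradiction. □

A *2-interval* is a set of the form $\{a,a+2,\dots,b\}$, or the empty set.

**Theorem 5.** Consecutive elements of $F(G,Z)$ differ by at most 2. The even elements form a 2-interval, and so do the odd elements. The set $F(G,Z)$ can be found in $O(|V|^3)$ time, and a cover for each of its elements in polynomial time.

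*Proof.* Let $S,S'\supseteq Z$ be coverable. Repeated use of Theorem 4 leads from $S$ to $S'$ through coverable sets containing $Z$, changing at most two nodes at each step. This proves the first claim. If $|S|\equiv|S'|\pmod 2$, every step can be chosen to change exactly two nodes, so the size changes by $0$ or $\pm2$. This proves the second claim.

Form a bipartite multigraph with a moving edge $(i,j)$ whenever $ij$ is an edge of $G$, and an idle edge $(i,i)$ for each $i\notin Z$. The sizes of its perfect matchings form $F(G,Z)$. Give the idle edges weight 0, and give the moving edges first weight $1$ and then weight $-1$. Lemma 3 with $p=2$ yields the largest and the smallest element of each parity, together with covers.

Covers of the intermediate sizes occur along the sequence described above. Each of its at most $|V|/2$ steps is found by testing all pairs $u,v$ with a bipartite matching algorithm. □

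Let $k_{oddmin}$ and $k_{oddmax}$ be the least and the greatest odd $k$ with $d_k$ finite, if there is such a $k$.

**Corollary 6.** Let $A\in\overline{\mathbb R}^{n\times n}$ be symmetric. Then $d_k$ is finite if and only if

1. $k$ is even and $k\le k_{max}$, or
2. $k$ is odd, $k_{oddmin}$ exists, and $k_{oddmin}\le k\le k_{oddmax}$.

If the entries of $A$ lie in $\{0,-\infty\}$, then all $d_k$ can be found in $O(n^3)$ time, and JRP$(A)$ can be solved in polynomial time.

*Proof.* Apply Theorem 5 to the graph of finite entries, with $Z=\emptyset$. The even feasible sizes include 0 and one of $k_{max}-1$, $k_{max}$. □

**Remark.** The number $k_{oddmax}$ cannot be replaced by $k_{max}$. For a triangle with a pendant edge at each of its nodes, the feasible sizes are $0,2,3,4,6$.

## 4 JRP for matrices over $\overline{\mathbb R}$

### 4.1 A reduction to blocks

Fix $p$, $r$ and a real number $x$, and suppose that $I(p,r)$ contains an index with finite $d_k$. Congruences in this subsection are modulo $p$. Let
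$$J(x)=\{k\in I(p,r);\ d_k-kx\ge d_l-lx\text{ for all }l\in I(p,r)\}.$$
Lemma 3 finds one element of $J(x)$, and we need all of them. They are the sizes of the heaviest perfect matchings of $B_x(A)$ among those of size $\not\equiv r$. Any such matching of size $k$ solves JRP$(A,k)$.

Construct $M$ and $D$ for $B_x(A)$. The *blocks* are the strong components of the subdigraph of $D$ formed by all nodes and the arcs of cost 0. An arc is *inner* if it has cost 0 and both its ends lie in one block. A closed walk has cost 0 exactly when all its arcs are inner. For a block $K$ and $u,v\in K$, we define two sets of integers, using inner arcs of $K$ only:

- $L(K)$ is the set of labels of packings;
- $L(u,v)$ is the set of total labels of a path from $u$ to $v$ together with a packing disjoint from it. The path is a single node if $u=v$.

Let $E_0$ consist of $M$ and the edges that give inner arcs. By (1), $E_0$ is the union of all maximum weight perfect matchings, and every perfect matching in $E_0$ has maximum weight. Each block $K$ corresponds to a connected component $E_K$ of $E_0$, with rows $K$ and columns $\mu(K)$. Taking symmetric differences with $M$ gives two facts.

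**(F1)** $L(K)$ is the set of sizes of the perfect matchings of $E_K$, decreased by $\sum_{i\in K}m(e_i)$.

**(F2)** $L(u,v)$ is the set of sizes of the perfect matchings of $E_K$ with row $v$ and column $\mu(u)$ deleted, decreased by $\sum_{i\in K\setminus\{v\}}m(e_i)$.

Let $g$ be the weight of $M$ minus the weight of the matching found by Lemma 3. If $g=0$, then
$$J(x)=\Big(\text{size}(M)+\sum_K L(K)\Big)\cap I(p,r), \tag{3}$$
where sums of sets are taken elementwise.

If $g>0$, then $\text{size}(M)\equiv r$, and $g$ is the least cost of a closed walk with label $\not\equiv 0$. In particular,
$$\text{every closed walk of cost less than } g \text{ has label}\equiv0. \tag{4}$$

A *potential* is a function $\pi:N\to\mathbb R$ that is constant on each block. An arc $e$ from $u$ to $v$ is *$\pi$-tight* if $c(e)=\pi(v)-\pi(u)$.

**Lemma 7.** Let $g>0$. A family $\Pi$ of at most $pn^2$ potentials with the following property can be constructed in polynomial time. If $C$ is a cycle of cost $g$ and label $\not\equiv0$, and $e$ is an arc of $C$ with $c(e)>0$, then for some $\pi\in\Pi$ all other arcs of $C$ are $\pi$-tight.

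*Proof.* We define one potential for each triple $(s,z,b)\in N\times N\times\mathbb Z_p$ with $\text{dist}_b(s,z)$ finite. Let $\pi_1(v)\le\pi_2(v)$ be the two smallest of the $p$ numbers $\text{dist}_a(s,v)$, $a\in\mathbb Z_p$, counted with multiplicity. Put
$$U=\{v;\ \text{dist}_a(s,v)+\text{dist}_{b-a}(v,z)=\text{dist}_b(s,z)\text{ for some }a\}.$$
Let $\pi=\pi_1$ on $U$ and $\pi=\pi_2$ outside $U$, with infinite values replaced by 0.

Suppose that $u,v$ lie in one block. Then there are walks of cost 0 from $u$ to $v$ and back. By (4), their labels are congruent to $h$ and $-h$ for some $h$. Hence, for all $a$,
$$\text{dist}_{a+h}(s,v)=\text{dist}_a(s,u),\qquad \text{dist}_{a-h}(v,z)=\text{dist}_a(u,z).$$
So $\pi_1$, $\pi_2$ and membership in $U$ are constant on blocks, and $\pi$ is a potential.

Now let $C$ and $e$ be as in the statement, with $e$ going from $t$ to $s$. Let $P=C-e$, a path from $s$ to $t$. For $v$ on $P$, let $\gamma(v)$ and $\lambda(v)$ be the cost and the label of the subpath $P[s,v]$.

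If a walk $W$ from $s$ to $v$ costs less than $\gamma(v)$, then $W$, $P[v,t]$ and $e$ form a closed walk of cost less than $g$. By (4),
$$\ell(W)\equiv\lambda(v)-\ell(C). \tag{5}$$
Thus at most one residue $a$ has $\text{dist}_a(s,v)<\gamma(v)$, and this residue is not that of $\lambda(v)$. Consequently, either $\gamma(v)=\pi_1(v)$, or $\pi_1(v)<\gamma(v)=\pi_2(v)$.

Let $z$ be the last node of $P$ with $\gamma(z)=\pi_1(z)$; the node $s$ has this property. Consider the potential of the triple $(s,z,\lambda(z))$. The path $P[s,z]$ is a cheapest walk from $s$ to $z$. Hence each of its nodes $v$ lies in $U$ and satisfies $\pi(v)=\pi_1(v)=\gamma(v)$.

Let $v$ come after $z$ on $P$, so that $\pi_1(v)<\gamma(v)=\pi_2(v)$. Suppose that $v\in U$. Then there are walks $W_1$ from $s$ to $v$ and $W_2$ from $v$ to $z$ with total cost $\gamma(z)$ and total label $\equiv\lambda(z)$. Together they form a cheapest walk from $s$ to $z$. So $c(W_1)=\pi_1(v)<\gamma(v)$, and (5) applies to $W_1$. The closed walk formed by $P[z,v]$ and $W_2$ therefore has label congruent to
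$$\big(\lambda(v)-\lambda(z)\big)+\big(\lambda(z)-\ell(W_1)\big)\equiv\ell(C)\not\equiv0 .$$
Its cost is at most
$$\big(\gamma(v)-\gamma(z)\big)+\gamma(z)\le g-c(e)<g,$$
contrary to (4). Hence $v\notin U$ and $\pi(v)=\pi_2(v)=\gamma(v)$.

We have shown that $\pi=\gamma$ on $P$, so all arcs of $P$ are $\pi$-tight. □

The recursion in the next proof is the block diagonal algorithm of [7, Section 4.3], extended to allow one path running through the blocks.

**Lemma 8.** Suppose that all sets $L(K)$ and $L(u,v)$ are known, with a witness for each element. Then $J(x)$, and an optimal rotation of each size in $J(x)$, can be found in deterministic polynomial time.

*Proof.* If $g=0$, use (3). Let $g>0$, and let $H_\pi$ be the digraph of $\pi$-tight arcs for $\pi\in\Pi$. The $\pi$-tight arcs within a block are exactly its inner arcs, and every closed walk in $H_\pi$ has cost 0. So the strong components of $H_\pi$ are the blocks. Number them $K_1,\dots,K_q$ so that no arc of $H_\pi$ leads to an earlier block.

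Fix $s\in N$. Within the part of $H_\pi$ on $K_1\cup\dots\cup K_j$, let $R_j$ be the set of labels of packings. Let $R_j(v)$ be the set of total labels of a path from $s$ to $v$ together with a disjoint packing, in the same part. A path meets the blocks in increasing order and meets each in a single segment. Hence $R_0=\{0\}$ and
$$R_j=R_{j-1}+L(K_j),\qquad
R_j(v)=\begin{cases}R_{j-1}(v)+L(K_j), & v\in K_1\cup\dots\cup K_{j-1},\\[2pt] \bigcup_{u\in K_j}\big(T_j(u)+L(u,v)\big), & v\in K_j.\end{cases}$$
Here $T_j(u)$ is the union of the sets $R_{j-1}(w)+\ell(f)$ over the arcs $f$ of $H_\pi$ that enter $u$ from a node $w$ of an earlier block. If $u=s$, the set $R_{j-1}$ is included in this union as well. All these sets consist of integers of absolute value at most $n$, so the recursion takes polynomial time.

We claim that $J(x)$ is the union of the sets
$$\big(\text{size}(M)+\ell(e)+R_q(t)\big)\cap I(p,r),$$
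taken over all $\pi\in\Pi$, all $s,t\in N$, and all arcs $e$ from $t$ to $s$ with $c(e)+\pi(t)-\pi(s)=g$.

Indeed, such an arc closes any path from $s$ to $t$ in $H_\pi$ into a cycle of cost $g$, and the accompanying packing has cost 0. By (1), every number in the union belongs to $J(x)$.

Conversely, each $k\in J(x)$ comes from a packing of cost $g$ and label $\not\equiv0$. One of its cycles $C$ has label $\not\equiv0$. By (4), $C$ has cost $g$, so the other cycles consist of inner arcs. Choose $e$ on $C$ with $c(e)>0$, and take $\pi$ from Lemma 7. Then $k$ occurs in the set belonging to $\pi$ and $e$.

The rotations are recovered by storing one witness for each element of each set. □

We can now state the algorithm.

---

**Algorithm JRPACCESSIBLE**

Input: $A\in\overline{\mathbb R}^{n\times n}$.

Output: All accessible $k$, each with an optimal rotation of size $k$.

Let $\Omega$ be $1$ plus $2n$ times the largest absolute value of a finite entry, or $1$ if there is no finite entry. For each pair $(p,r)$ for which a rotation of size $\not\equiv r\pmod p$ exists:

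1. Use Lemma 3 to find $k^-\in J(\Omega)$ and $k^+\in J(-\Omega)$, and output them with their rotations. If $k^-<k^+$, put $(k^-,k^+)$ on a list.
2. While the list is not empty:

   (a) Remove a pair $(k,l)$, set $x=(d_l-d_k)/(l-k)$, and find some $j\in J(x)$ by Lemma 3.

   (b) If $d_j-jx>d_k-kx$, put $(k,j)$ and $(j,l)$ on the list.

   (c) Otherwise compute the sets $L(K)$ and $L(u,v)$ for $B_x(A)$. Output $J(x)$ with its rotations, using Lemma 8.

---

Figure 1: An algorithm for the accessible cases of JRP.

*Proof of Theorem 1(1).* By the choice of $\Omega$, the numbers $k^-$ and $k^+$ are the least and the greatest feasible size in $I(p,r)$. All indices put on the list are active in $I(p,r)$. By concavity of the envelope, $k<j<l$ in Step 2(b). So Step 2 is executed $O(n)$ times; this is the parametric search of Eisner and Severance [10].

In Step 2(c) the envelope is linear between $k$ and $l$, with slope $x$. Hence $J(x)$ contains all indices between $k$ and $l$ that are active in $I(p,r)$. The pairs reaching Step 2(c) cover the range from $k^-$ to $k^+$, so every accessible index is output. Every index that is output is accessible by definition.

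By (F1) and (F2), the sets in Step 2(c) are found by solving polynomially many unweighted exact matching problems. Repeating the algorithm of Theorem 2 $O(n)$ times on each makes the total error probability at most $2^{-n}$. □

### 4.2 Symmetric matrices

For symmetric matrices, Theorem 5 can take the place of exact matching.

**Lemma 9.** If $A$ is symmetric, then $J(x)$, and an optimal rotation of each size in $J(x)$, can be found in deterministic polynomial time.

*Proof.* Exchanging rows with columns maps $B_x(A)$ onto itself and preserves weights. It therefore maps $E_0$ onto itself. Let $G$ be the graph on $N$ in which $ij$ is an edge if the moving edge $(i,j)$ is in $E_0$. Let $Z$ be the set of nodes whose idle edge is not in $E_0$. The maximum weight perfect matchings of $B_x(A)$ correspond to the covers in $G$ of sets containing $Z$.

If $g=0$, then $J(x)=F(G,Z)\cap I(p,r)$, and Theorem 5 applies. So let $g>0$. Then all elements of $F(G,Z)$ are $\equiv r\pmod p$. By Lemma 8 it is enough to compute the sets $L(K)$ and $L(u,v)$, with witnesses.

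Suppose that $p\ge3$. Consecutive elements of $F(G,Z)$ differ by at most 2, so this set has just one element. Hence every cycle of cost 0 has label exactly 0. It follows that $L(K)=\{0\}$. All inner paths from $u$ to $v$ have the same label, since they can be closed by the same inner path from $v$ to $u$. This label is the only element of $L(u,v)$.

Now let $p=2$, and consider a block $K$. If $E_K$ has no idle edge, then all inner labels in $K$ are 0, and all the sets equal $\{0\}$. Otherwise the exchange of rows with columns fixes an edge of $E_K$, and so maps $E_K$ onto itself. Then $\mu(K)=K$, the moving edges of $E_K$ correspond to the edges of $G[K]$, and $G[K]$ is connected. By (F1), $L(K)$ is a known translate of $F(G[K],Z\cap K)$, so Theorem 5 computes it.

We next show that $G[K]$ is bipartite. The block is strongly connected by its inner arcs, and by (4) its inner closed walks have even label. So there is a function $\varphi:K\to\mathbb Z_2$ such that each inner arc from $i$ to $i'$ has label $\equiv\varphi(i)+\varphi(i')$. Put $\alpha_i=\varphi(i)+1+m(e_i)$ and $\beta_{\mu(i)}=\varphi(i)$. Then every edge $e=(i,j)$ of $E_K$, including the edges of $M$, satisfies
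$$\alpha_i+\beta_j\equiv1+m(e)\pmod2 .$$
For an edge $ij$ of $G[K]$ this gives $\alpha_i\equiv\beta_j$ and $\alpha_j\equiv\beta_i$. Thus $\alpha_i+\beta_i$ is constant on the connected graph $G[K]$, and an idle edge shows that the constant is 1. Therefore $\alpha_i\equiv\alpha_j+1$ for every edge $ij$. So $G[K]$ has no loops, and $\alpha$ is a proper 2-colouring of it.

To compute $L(u,v)$, put $i=v$ and $j=\mu(u)$. Consider a perfect matching of $E_K$ with row $i$ and column $j$ deleted. Its moving edges form a path from $j$ to $i$ in $G[K]$, together with a cover of a set disjoint from the path. The path is a single node if $i=j$. Every node of $Z\cap K$ lies on the path or in the covered set. Conversely, each such path and cover gives a matching of this kind.

Form a graph $G^+$ by adding a *link* to $G[K]$. The link is

- a loop at $i$, if $i=j$;
- an edge $ij$, if $i\ne j$ have the same colour;
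- a path $i,z,j$ through a new node $z$, if $i$ and $j$ have different colours.

Every odd cycle of $G^+$ contains the whole link, and every path from $j$ to $i$ in $G[K]$ forms an odd cycle with the link. So adding the link to a path and cover as above gives a cover of odd size in $G^+$. Conversely, a cover of odd size in $G^+$ has exactly one odd cycle. We may orient that cycle so that it traverses the link from $i$ to $j$, and then delete the link.

By (F2), $L(u,v)$ is therefore a known translate of the set of odd elements of $F(G^+,Z\cap K)$. Theorem 5 finds this set, with witnesses. □

A *$k$-assignment* is a set of $k$ finite entries of $A$, no two in the same row or column. Let $\eta_k$ be the greatest sum of such a set, so that $d_k\le\eta_k$. The sequence $(\eta_k)$ is concave, see [16, Theorem 3.4]. Successive shortest augmenting paths give optimal $k$-assignments for all $k$ in $O(n^3)$ time [1].

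The next theorem is a weighted counterpart of [7, Theorem 5]. The replacement of paths by 2-cycles is taken from the proof of [7, Theorem 3], where it is attributed to Burkard and Cuninghame-Green.

**Theorem 10.** Let $A$ be symmetric and $0\le k\le k_{max}$. Then $d_k=\eta_k$, or both $d_{k-1}=\eta_{k-1}$ and $d_{k+1}=\eta_{k+1}$. Optimal rotations for one of these alternatives can be found, for all $k$ together, in $O(n^3)$ time.

*Proof.* Viewed as a set of arcs on $N$, an optimal $k$-assignment consists of disjoint cycles and paths. Consider a path with $q$ arcs. Turning its first, third, fifth, ... arcs into 2-cycles gives a rotation of size $2\lceil q/2\rceil$. Doing the same with the remaining arcs gives a rotation of size $2\lfloor q/2\rfloor$. The average of their weights is the weight of the path.

Build two rotations $\sigma$, $\sigma'$ as follows. Put every cycle into both. For each path, put one of its two rotations into $\sigma$ and the other into $\sigma'$. For the paths with $q$ odd, give the rotation of larger size alternately to $\sigma$ and to $\sigma'$. The weights of $\sigma$ and $\sigma'$ add up to $2\eta_k$.

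If the number of paths with $q$ odd is even, then both rotations have size $k$, and so both have weight $\eta_k$. Otherwise their sizes are $k+1$ and $k-1$. Since $\eta_{k+1}+\eta_{k-1}\le2\eta_k$, their weights must be $\eta_{k+1}$ and $\eta_{k-1}$. The construction takes $O(n)$ time for each $k$. □

*Proof of Theorem 1(2).* Use Lemma 9 in Step 2(c) of the algorithm. The concave sequence $(\eta_k)$ majorises $(d_k)$, so every $k\le k_{max}$ with $d_k=\eta_k$ is active, and hence accessible. By Theorem 10, one of $k$, $k+1$ has this property whenever $k<k_{max}$. □

**Remark.** Entries outside the diagonal blocks of the Frobenius normal form lie on no cycle and may be replaced by $-\infty$. So Theorem 1(2) and Corollary 6 hold whenever each of these blocks is symmetric.

### 4.3 Completely solvable cases and Hankel matrices

*Proof of Theorem 1(3).* For a matrix over $\{0,-\infty\}$, every feasible $k$ is active, with $x=0$.

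Now let the graph with edge set $\{ij;\ 2a_{ij}>a_{ii}+a_{jj}\}$ be bipartite. We first show that every cycle of a rotation can be replaced, without loss of weight, by loops and 2-cycles on the same nodes.

The weight of an even cycle is the average of the weights of the two sets of 2-cycles formed from its alternate edges. An odd cycle of length at least 3 has an edge $ij$ with $2a_{ij}\le a_{ii}+a_{jj}$. Deleting this edge leaves a path with an even number of edges. We can cover its nodes by the loop at $i$ and 2-cycles on alternate edges, or by the loop at $j$ and 2-cycles on the other edges. The average of these two weights is at least the weight of the cycle.

Suppose that $d_{k-2}$ and $d_{k+2}$ are finite. Take optimal rotations $\sigma$ and $\sigma'$ of these sizes, consisting of loops and 2-cycles. Each component of their union is a cycle or a path, possibly with loops at its ends. Only the ends of a path can be covered by just one of the two rotations. So in each component the numbers of nodes covered by $\sigma'$ and by $\sigma$ differ by at most 2.

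These differences add up to 4. Hence there is a component with difference 2, or there are two components with difference 1. Exchanging $\sigma$ and $\sigma'$ there gives two rotations of size $k$, and so
$$2d_k\ge d_{k-2}+d_{k+2}.$$
By Corollary 6, the feasible indices of each parity form a 2-interval. We have shown that $d_k$ is concave on each of these, so every feasible $k$ is active among the indices of its own parity. Theorem 1(2) completes the proof. □

A *Hankel* matrix has entries $h_{ij}=b_{i+j-1}$, where $b_1,\dots,b_{2n-1}\in\overline{\mathbb R}$. In [7, Section 4.2], JRP is solved for such matrices when the whole sequence $(b_r)$ is convex. For other sequences only the finiteness of $d_k$ is decided there.

**Corollary 11.** JRP$(H)$ can be solved in deterministic polynomial time for a Hankel matrix $H$ whose diagonal $b_1,b_3,\dots,b_{2n-1}$ is finite and convex, or is identically $-\infty$. The terms $b_2,b_4,\dots,b_{2n-2}$ may be arbitrary.

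*Proof.* If $i+j=2t$, then $h_{ij}=h_{tt}$, and so $2h_{ij}\le h_{ii}+h_{jj}$. Hence every edge of the graph in Theorem 1(3) joins an even index to an odd one. □

The last example shows the difference between active and accessible indices, and also the limit of the method.

**Example 12.** Let $A$ be the symmetric $10\times10$ matrix whose graph of finite entries is the disjoint union of a triangle and a 7-cycle. One edge of the triangle has weight $-2$, one edge of the 7-cycle has weight $-1$, and the other edges have weight 0. Then:

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $d_k$ | $0$ | $-\infty$ | $0$ | $-2$ | $0$ | $-2$ | $0$ | $-1$ | $0$ | $-1$ | $-3$ |

The indices 3 and 7 are not active, but they are active among the odd indices and hence accessible. Scaling $A$ moves them arbitrarily far below the concave envelope.

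The index 5 is not accessible. For it to be active in $I(p,r)$, the deleted class would have to contain $\{0,2,4\}$ or $\{6,8\}$, which forces $p=2$ and $r=0$. But $2d_5<d_3+d_7$.

## References

[1] Ahuja, R.K., T.L. Magnanti and J.B. Orlin, *Network Flows: Theory, Algorithms, and Applications*, Prentice Hall, 1993.

[2] Artmann, S., R. Weismantel and R. Zenklusen, A strongly polynomial algorithm for bimodular integer linear programming, *Proc. 49th ACM Symposium on Theory of Computing* (2017), 1206–1219.

[3] Bouchet, A., Representability of Δ-matroids, *Colloquia Mathematica Societatis János Bolyai* **52** (1988), 167–182.

[4] Brualdi, R.A., L. Deaett, D.D. Olesky and P. van den Driessche, The principal rank characteristic sequence of a real symmetric matrix, *Linear Algebra and its Applications* **436** (2012), 2137–2155.

[5] Burkard, R.E. and P. Butkovič, Finding all essential terms of a characteristic maxpolynomial, *Discrete Applied Mathematics* **130** (2003), 367–380.

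[6] Burkard, R.E. and P. Butkovič, Max algebra and the linear assignment problem, *Mathematical Programming, Ser. B* **98** (2003), 415–429.

[7] Butkovič, P. and S. Lewis, On the job rotation problem, preprint, University of Birmingham, May 2005.

[8] Cuninghame-Green, R.A., The characteristic maxpolynomial of a matrix, *Journal of Mathematical Analysis and Applications* **95** (1983), 110–116.

[9] Du, Y., Bipartite exact matching in P, arXiv:2604.01571, 2026.

[10] Eisner, M.J. and D.G. Severance, Mathematical techniques for efficient record segmentation in large shared databases, *Journal of the ACM* **23** (1976), 619–635.

[11] El Maalouly, N., R. Steiner and L. Wulf, Exact matching: correct parity and FPT parameterized by independence number, arXiv:2207.09797, 2022.

[12] Gassner, E. and B. Klinz, A fast parametric assignment algorithm with applications in max-algebra, *Networks* **55** (2010), 61–77.

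[13] Goel, D., Deterministic exact matching in subexponential time, arXiv:2612.04427, 2026.

[14] Kiani, D. and H. Tavakolipour, Properties of the tropical characteristic polynomial of symmetric matrices, arXiv:2607.10922, 2026.

[15] Mulmuley, K., U.V. Vazirani and V.V. Vazirani, Matching is as easy as matrix inversion, *Combinatorica* **7** (1987), 105–113.

[16] Rosenmann, A., F. Lehner and A. Peperko, Polynomial convolutions in max-plus algebra, arXiv:1802.07373, 2018.

[17] Tsatsomeros, M.J., Principal pivot transforms: properties and applications, *Linear Algebra and its Applications* **307** (2000), 151–165.
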